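# Independence Is Least Favorable for Gaussian Pairwise Comparisons under Additive Variance Bounds, with Asymptotically Minimax Sample Sizes for Micro-randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Sizing a micro-randomized trial (MRT) to compare several treatment levels appears to require the joint covariance of the effect estimates, which existing formulas obtain from working assumptions. We show that, for simultaneous pairwise comparisons, additive bounds on the pairwise variances are enough. Let $W$ be any centered Gaussian vector with $\mathrm{Var}(W_j-W_k)\le v_j+v_k$ for all pairs, where $v_k\ge0$. We prove that, for arbitrary thresholds $c_{jk}$, the probability that $|W_j-W_k|\le c_{jk}$ for all pairs is smallest when the $W_k$ are independent with variances $v_k$. Among nondegenerate covariance structures for the differences, only additive ones have this least favorable property. For a common bound and a common threshold, we prove the analogue for vector-valued effects with arbitrary joint covariance. In both settings we obtain a sample size for simultaneous precision that is asymptotically minimax over all estimators as the tolerance tends to zero, under bounded fourth moments and known randomization probabilities bounded away from zero. We also obtain a sufficient sample size for testing with familywise error control.

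## 1 Introduction

A micro-randomized trial assigns each participant a treatment at random at many decision points, in order to learn which parts of a mobile health intervention work (Liao et al., 2016). The treatment often has several levels, such as different kinds of message. Lin and Qian (2025, 2026) extended the estimation and sample size methods of Boruvka et al. (2018), Liao et al. (2016) and Cohn et al. (2023) to this setting. Their sample size is for one Wald test of a set of contrasts.

Choosing among the levels requires more than one overall test. The investigator needs statements about which pairs differ, and by how much, that hold simultaneously. The probability of such a joint statement depends on the whole covariance matrix of the estimates. With constant randomization probabilities and the working assumptions of Lin and Qian (2025), the estimated contrasts behave like differences of independent variables. This fails in general. For example, some participants may respond well to one family of messages and others to another. At the planning stage one may be able to bound the variance of each two-level comparison, but the correlations between comparisons are rarely known.

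We determine the worst case over these correlations. If each pairwise variance is at most what it would be for a given independent vector, then that independent vector is least favorable. This holds for every number of levels, every set of comparisons and every choice of thresholds (Theorem 1). The result follows from a necessary and sufficient criterion that applies to general contrasts (Theorem 2). A separate argument treats effect curves with unrestricted joint covariance, under a common bound and threshold (Theorem 3). These three theorems are exact statements about Gaussian vectors. They lead to an asymptotically minimax sample size for MRTs (Theorem 4).

The classical inequalities do not give this worst case. Slepian (1962) treats one-sided events. The Sudakov–Fernique inequality starts from the same ordering of pairwise variances, but compares only expectations (see Vitale, 2000). Anderson (1955) requires an ordering of the full covariance matrices, which can cost a factor proportional to the number of levels. Šidák (1967) treats the comparisons as independent of each other, which all pairwise differences of three or more variables cannot be. The recent theorems of Mulgund (2026a, 2026b) concern one-sided maxima under constraints on the marginal variances.

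The closest work in multiple comparisons concerns the conjecture of Tukey (1953) that studentized range intervals remain conservative when each difference is scaled by its own standard error. Hayter (1984, 1989) proved this when the pairwise variances *equal* $v_j+v_k$. Brown (1984) treated three correlated means, and Seo et al. (1994) and Seo and Nishiyama (2008) studied three and four correlated mean vectors. Our theorem replaces Hayter's equality by an inequality, with the bounds used as the squared standard errors. It does not settle Tukey's conjecture itself.

The analytic step in our proof is the Laplace transform argument with which Royen (2014) proved the Gaussian correlation inequality; see also Latała and Matlak (2017). Royen (2015) used that argument to compare entrywise ordered nonsingular correlation matrices when the smaller one has an M-matrix inverse. Here the covariance matrix of the differences is singular, and its entries are not ordered. What makes the argument work is a trace identity that holds on every forest of comparisons.

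Section 2 gives the definitions. Section 3 states the Gaussian inequalities, Section 4 derives the sample size, and Section 5 gives a numerical example. Section 6 discusses limitations. The proofs are in Supplementary Material A and B.

## 2 Definition and Assumptions

### 2.1 Notation

There are $n$ independent and identically distributed participants, each with $T$ decision points. At decision point $t$, the history $H_t$ contains everything observed so far, including the availability indicator $I_t$. The treatment is $A_t\in\{0,\dots,K\}$, with $A_t=0$ when $I_t=0$. The proximal outcome $Y_t$ is part of $H_{t+1}$. Write
$$p_t(k\mid H_t)=P(A_t=k\mid H_t),\qquad \tau(t)=E(I_t),\qquad N=\sum_{t=1}^T\tau(t).$$

We write $\mathbb P_n$ for the sample average, $\mathbb I_p$ for the identity matrix, $e_k$ for a coordinate vector and $\|\cdot\|$ for the Euclidean norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Gaussian vectors may be degenerate unless stated otherwise.

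### 2.2 Excursion effects and their estimator

**Assumption 1.** Consistency, absence of interference and sequential ignorability hold. Every $\tau(t)$ is positive. The randomization probabilities are known, and on $\{I_t=1\}$ they are bounded below by a positive constant.

Under Assumption 1, the marginal excursion effect of level $k$ is identified as
$$\mathrm{MEE}_k(t)=E\{E(Y_t\mid H_t,A_t=k)-E(Y_t\mid H_t,A_t=0)\mid I_t=1\}.$$
Fix vectors $f_t\in\mathbb R^p$, normalized so that $N^{-1}\sum_t\tau(t)f_tf_t^T=\mathbb I_p$. Our targets are
$$\beta_k=N^{-1}\sum_t\tau(t)f_t\,\mathrm{MEE}_k(t),\qquad \beta_0=0.$$
Thus $f_t^T\beta_k$ is the least squares approximation to the effect curve, and we do not assume that it is exact. For $f_t=1$, $\beta_k$ is the availability-weighted average effect. In general, $\|\beta_j-\beta_k\|$ is the weighted root mean square distance between two approximating curves.

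Let $w_{tk}=1(A_t=k)/p_t(k\mid H_t)$ when $I_t=1$, and let $w_{tk}=0$ otherwise. Define
$$\theta_k=\frac1N E\sum_tw_{tk}f_tY_t,\qquad \hat M_k=\frac1N\mathbb P_n\sum_tw_{tk}f_tf_t^T,\qquad \hat\theta_k=\hat M_k^{-1}\frac1N\mathbb P_n\sum_tw_{tk}f_tY_t.$$
A generalized inverse is used if $\hat M_k$ is singular. Then $\beta_k=\theta_k-\theta_0$. The estimator $\hat\beta_k=\hat\theta_k-\hat\theta_0$ is the weighted and centered least squares estimator of Lin and Qian (2025), with constant numerator probabilities and control variables $f_t$. The influence function of $\hat\theta_k$ is
$$\psi_k=N^{-1}\sum_tw_{tk}f_t(Y_t-f_t^T\theta_k).$$

## 3 The Least Favorable Covariance

### 3.1 Scalar effects

**Theorem 1 (Independence is least favorable).**

(i) Let $v_0,\dots,v_K\ge0$, and let $Z_k\sim N(0,v_k)$ be independent. Let $(W_0,\dots,W_K)$ be a centered Gaussian vector with
$$\mathrm{Var}(W_j-W_k)\le v_j+v_k\quad\text{for all }j<k.\tag{1}$$
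Then, for all thresholds $c_{jk}\in[0,\infty]$,
$$P(|W_j-W_k|\le c_{jk}\text{ for all }j<k)\ \ge\ P(|Z_j-Z_k|\le c_{jk}\text{ for all }j<k).\tag{2}$$

(ii) Conversely, let $Z$ be any centered Gaussian vector for which $(Z_k-Z_0)_{k=1}^K$ is nondegenerate. Suppose (2) holds for all thresholds and all centered Gaussian $W$ whose pairwise variances are at most those of $Z$. Then $\mathrm{Var}(Z_j-Z_k)=v_j+v_k$ for some $v_0,\dots,v_K\ge0$.

An infinite threshold removes a comparison. Part (i) therefore covers all pairs, comparisons with a control (Dunnett, 1955), comparisons of successive levels, and any other family of pairs. The bounds (1) are required for all pairs, including those that are not compared.

**Corollary 1.**

(i) If the coordinates of a centered Gaussian vector $W$ are nonnegatively correlated, then (2) holds with $v_k=\mathrm{Var}(W_k)$.

(ii) Let $R$ be the range of $K+1$ independent standard normal variables. Under (1) with all $v_k>0$, for every $q>0$,
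$$P\Big\{|W_j-W_k|\le q\sqrt{(v_j+v_k)/2}\ \text{ for all }j<k\Big\}\ge P(R\le q).$$

(iii) Let $W_k\in\mathbb R^p$ be centered and jointly Gaussian with $\mathrm{Cov}(W_j,W_k)=V_{jk}\Gamma$. Here $V$ and $\Gamma$ are covariance matrices, and $V_{jj}+V_{kk}-2V_{jk}\le v_j+v_k$ with all $v_k\ge0$. Let $Z_k\sim N(0,v_k\Gamma)$ be independent, and let $S$ be a random positive definite matrix independent of $W$ and $Z$. Then (2) holds with $|x|$ replaced by $(x^TS^{-1}x)^{1/2}$.

Part (i) says that ignoring positive correlation cannot reduce the joint coverage of two-sided pairwise intervals. With equal $v_k$, part (ii) says that Tukey's intervals based on the largest pairwise standard error are conservative for every covariance matrix. Part (iii) covers studentization by an independent chi-squared variable or Wishart matrix, with any admissible degrees of freedom.

### 3.2 General contrasts

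Let $L$ be a matrix with rows $\ell_1^T,\dots,\ell_r^T$, and let $L_J$ consist of the rows indexed by a nonempty set $J$.

**Theorem 2 (A criterion for being least favorable).** Let $\mathcal V$ be a convex set of covariance matrices, and let $V^*\in\mathcal V$ be positive definite. The following are equivalent.

(a) For all $c_a\in[0,\infty]$, the probability $P(|\ell_a^TW|\le c_a\text{ for all }a)$, where $W\sim N(0,V)$, is minimized over $V\in\mathcal V$ at $V^*$.

(b) For every $J$, $\det(L_JVL_J^T)$ is maximized over $V\in\mathcal V$ at $V^*$.

(c) For every $V\in\mathcal V$ and every $J$ indexing linearly independent rows,
$$\mathrm{tr}\{(L_JV^*L_J^T)^{-1}L_JVL_J^T\}\le|J|.$$

Condition (c) is linear in $V$ and does not involve the thresholds. It is the condition that we verify for pairwise differences.

### 3.3 Effect curves

When $p>1$, the Kronecker structure in Corollary 1(iii) is itself a working assumption. It can fail, for example, if a participant's initial response to one message predicts how quickly they tire of another. The next result does not use it.

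**Theorem 3 (Arbitrary joint covariance).** Let $v>0$, and let $W_0,\dots,W_K\in\mathbb R^p$ be centered and jointly Gaussian with
$$\mathrm{Var}(W_j-W_k)\preceq2v\,\mathbb I_p\quad\text{for all }j<k.$$
Let $Z_k\sim N(0,v\mathbb I_p)$ be independent. Then, for every $c\ge0$,
$$P\Big(\max_{j<k}\|W_j-W_k\|\le c\Big)\ge P\Big(\max_{j<k}\|Z_j-Z_k\|\le c\Big).$$

## 4 Sample Size Formula for Pairwise Comparisons

### 4.1 Planning inputs and testing procedure

The inputs are variance bounds $v_k>0$, relative tolerances $c_{jk}\in(0,\infty]$ that are not all infinite, an overall tolerance $\delta>0$, and error rates $\eta,b\in(0,1)$. A pair is *compared* if $c_{jk}<\infty$.

**Assumption 2.** Either $p=1$, or all $v_k$ are equal and all $c_{jk}=1$.

Fix $T$, $K$, $f_t$, $\tau(t)$ and the randomization rules. Fix also a constant $\kappa\ge8\max_t\|f_t\|^4+24N^2\max_kv_k^2$. Let $\mathcal P(v)$ contain all distributions with these design quantities that satisfy $\max_tE(Y_t^4)\le\kappa$ and
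$$\mathrm{Var}(\psi_j-\psi_k)\preceq(v_j+v_k)\mathbb I_p\quad\text{for all }j<k.\tag{3}$$
Subject to these bounds, the class allows serial dependence, delayed effects, effect heterogeneity and endogenous availability.

For $z=(z_0,\dots,z_K)$, put
$$\rho(z)=\max_{j<k}\|z_j-z_k\|/c_{jk}.$$
Let $G$ be the distribution function of $\rho(Z)$ for independent $Z_k\sim N(0,v_k\mathbb I_p)$, and write $x_\eta=G^{-1}(1-\eta)$ and $x_b=G^{-1}(1-b)$.

For the analysis we use the standard single-step calibration (Hothorn et al., 2008). Let $\hat V=\mathbb P_n\hat\psi\hat\psi^T$, where $\hat\psi$ stacks the vectors
$$\hat\psi_k=\hat M_k^{-1}N^{-1}\sum_tw_{tk}f_t(Y_t-f_t^T\hat\theta_k).$$
Let $\hat x_\eta$ be the $(1-\eta)$-quantile of $\rho$ under $N(0,\hat V)$. A compared pair is declared different when
$$\sqrt n\,\|\hat\beta_j-\hat\beta_k\|>\hat x_\eta c_{jk}.\tag{4}$$
For $p=1$, the declaration includes the sign of the estimated difference, and a wrong sign counts as an error.

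### 4.2 Sample size formula and its optimality

> **Algorithm 1 (Sample size for pairwise comparisons).**
>
> 1. Compute $x_\eta$ and $x_b$ from the independent Gaussian variables $Z_k$.
> 2. For simultaneous precision, return $n_{\rm prec}=\lceil x_\eta^2/\delta^2\rceil$.
> 3. For power, return $n_{\rm pow}=\lceil(x_\eta+x_b)^2/\delta^2\rceil$.

Define the minimax sample size $n^*(\delta)$ as the smallest $n$ for which some estimators $\hat D_{jk}$ satisfy
$$\inf_{P\in\mathcal P(v)}P\{\|\hat D_{jk}-(\beta_j-\beta_k)\|\le\delta c_{jk}\text{ for all compared pairs}\}\ge1-\eta.\tag{5}$$
The $\hat D_{jk}$ are arbitrary and need not be differences of estimators of the $\beta_k$.

**Theorem 4 (Precision, optimality and power).** Suppose Assumptions 1 and 2 hold.

(i) With $n=n_{\rm prec}$ and $\hat D_{jk}=\hat\beta_j-\hat\beta_k$, the left side of (5) has limit inferior at least $1-\eta$ as $\delta\to0$.

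(ii) $n^*(\delta)/n_{\rm prec}\to1$ as $\delta\to0$.

(iii) With $n=n_{\rm pow}$,
$$\liminf_{\delta\to0}\inf_{P\in\mathcal P(v)}P\{\text{(4) correctly declares every compared pair with }\|\beta_j-\beta_k\|\ge\delta c_{jk}\}\ge1-b.$$

(iv) Fix a distribution with finite fourth outcome moments and $\mathrm{Var}(\psi_j-\psi_k)\ne0$ for some compared pair. Whether or not (3) holds, the probability that (4) makes any false declaration has limit superior at most $\eta$ as $n\to\infty$.

Part (iv) is standard. We include it to make clear that incorrect planning bounds do not affect the large-sample validity of the test.

### 4.3 Practical guidelines

Each condition in (3) involves only two levels, so it can be informed by two-level calculations or earlier studies. The following elementary bound is one way to choose $v_k$.

**Proposition 1.** Suppose Assumption 1 holds, $f_t=1$, and the randomization probabilities at available times are constants $p_t(k)$. Suppose that $E\{(Y_t-\theta_k)^2\mid I_t=1,A_t=k\}\le\sigma_k^2$ for all $t$, and put
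$$s_k=\frac{\sigma_k^2}{N^2}\sum_t\frac{\tau(t)}{p_t(k)}.$$
Let $U$ be a baseline variable, possibly unobserved or constant, such that conditioning on it does not change the randomization probabilities. Put $\mu_{tk}=E(Y_t\mid H_t,U,A_t=k)$, and suppose that every
$$B_{jk}=N^{-1}\sum_tI_t(\mu_{tj}-\mu_{tk}-\theta_j+\theta_k)$$
has variance at most $h^2$. Then, for any $a>0$, (3) holds with
$$v_k=(1+a)s_k+(1+1/a)h^2/2.$$
If every $B_{jk}$ is a function of $U$, then (3) holds with $v_k=s_k+h^2/2$.

Here $h$ bounds the between-participant standard deviation of a time-averaged pairwise effect. The last case includes participants who are always available and have stable personal effects, with any correlation across levels.

**Remark 1 (Allocation).** Suppose the randomization probabilities $p(k)$ are constant and $v_k=a_k/p(k)+b_k$, with fixed $a_k>0$ and $b_k\ge0$. Cordero-Erausquelin et al. (2004) showed that the probability of a symmetric convex set under independent centered normal coordinates is log-concave in their log-variances. It is also nonincreasing in each variance, by Anderson's inequality. Since $\log v_k$ is convex in $p(k)$, $\log G(x)$ is concave in the allocation. The allocations for which a given sample size meets the formula for $n_{\rm prec}$ therefore form a convex set. In particular, equal allocation minimizes $n_{\rm prec}$ when the inputs are symmetric in the levels.

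## 5 Numerical Example

Consider a hypothetical MRT with seven equally likely levels, $T=210$ and full availability. Take $f_t=1$, $\sigma_k=1$ and stable personal effects, so that $v_k=v=1/30+h^2/2$. We want all 21 differences to be estimated within $\delta=0.1$ with probability $0.95$.

The tabulated $0.95$-quantile of the range of seven standard normal variables is $4.170$. Algorithm 1 therefore gives $n=\lceil4.170^2v/\delta^2\rceil$. Šidák's inequality replaces $4.170$ by $3.031\sqrt2$.

To use Anderson's inequality with independent coordinates of equal variance, one must instead replace $h^2/2$ by $12h^2/7$. This is the largest possible eigenvalue of the covariance of the personal effects on the space of contrasts. It is attained when the levels form two families of sizes three and four.

| $h$ | Algorithm 1 | Šidák | Anderson |
|---|---|---|---|
| 0 | 58 | 62 | 58 |
| 0.1 | 67 | 71 | 88 |
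| 0.2 | 93 | 98 | 178 |

These values come from the large-sample formulas and include no small-sample correction.

## 6 Discussion

Additive bounds on pairwise variances determine the worst joint coverage of any family of two-sided Gaussian pairwise comparisons. For an MRT, an independence calculation with valid variance bounds is therefore sufficient for planning. In the settings of Theorem 4, no estimator can achieve the required precision with asymptotically fewer participants.

The results have three limitations. First, Theorem 4 is asymptotic, with $T$, $K$ and $p$ fixed, and we have shown only that $n_{\rm pow}$ is sufficient. Second, for effect curves without Kronecker structure, we do not know whether Theorem 3 extends to unequal bounds or thresholds. Third, Tukey's conjecture with the exact standard error for every pair is not proved here. Theorem 1(ii) does not contradict that conjecture, which concerns one particular choice of thresholds.

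# Supplementary Material

## A Technical Details for Section 3

We use two classical facts. Prékopa's theorem states that a marginal integral of a log-concave function is log-concave. Anderson's inequality states that $P(W+a\in C)\le P(W\in C)$ for a centered Gaussian vector $W$, a closed symmetric convex set $C$ and any fixed vector $a$.

### A.1 Lemmas

The first lemma is Royen's (2014) argument. We give it in a form that applies directly to singular matrices.

**Lemma A.1.** Let $C_0$ and $C_1$ be $r\times r$ covariance matrices, and put $C_s=(1-s)C_0+sC_1$. Suppose every principal minor of $C_s$ is nondecreasing in $s\in[0,1]$. Let $P_s$ denote probability under $\xi\sim N(0,C_s)$. Then, for all $c_a\in[0,\infty]$,
$$P_0(|\xi_a|\le c_a\text{ for all }a)\ge P_1(|\xi_a|\le c_a\text{ for all }a).$$

*Proof.* Let $Q=(\xi_a^2/2)_{a\le r}$, and let $\tilde Q$ be the sum of three independent copies of $Q$. Write $m_J(s)$ for the principal minor indexed by $J$, with $m_\emptyset=1$. For $\lambda\in[0,\infty)^r$, put
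$$d_s(\lambda)=\det\{\mathbb I_r+\mathrm{diag}(\lambda)C_s\}=\sum_Jm_J(s)\prod_{a\in J}\lambda_a.$$
Then $E_se^{-\lambda^TQ}=d_s(\lambda)^{-1/2}$ and $E_se^{-\lambda^T\tilde Q}=d_s(\lambda)^{-3/2}$.

Differentiate $d_s^{-1/2}$ in $s$ and integrate over $[0,1]$. For $\varphi(x)=e^{-\lambda^Tx}$, this gives
$$E_0\varphi(Q)-E_1\varphi(Q)=\frac12\sum_{J\ne\emptyset}\int_0^1m_J'(s)\,E_s\{(-1)^{|J|}\partial_J\varphi(\tilde Q)\}\,ds,\tag{6}$$
where $\partial_J=\prod_{a\in J}\partial/\partial x_a$.

By linearity, (6) holds for $\varphi(x)=\prod_ag_a(e^{-x_a})$ whenever the $g_a$ are polynomials. Any $g_a\in C^1[0,1]$ can be approximated uniformly by polynomials together with its first derivative. Each $\partial_J$ differentiates a coordinate at most once, so $\varphi$ and all the $\partial_J\varphi$ then converge uniformly on $[0,\infty)^r$. Hence (6) holds for all $g_a\in C^1[0,1]$.

If the $g_a$ are nonnegative and nondecreasing, then $(-1)^{|J|}\partial_J\varphi\ge0$. Since $m_J'\ge0$, the right side of (6) is nonnegative. Finally, let such functions $g_a(u)$ converge boundedly and pointwise to $1(u\ge e^{-c_a^2/2})$. ∎

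**Lemma A.2.** Let $V^*=\mathrm{diag}(v_0,\dots,v_K)$ with all $v_k>0$. Let the rows of $L_J$ be the vectors $(e_j-e_k)^T$ for the edges of a forest $J$ on $\{0,\dots,K\}$. If the covariance matrix $V$ of $W$ satisfies (1), then
$$\mathrm{tr}\{(L_JV^*L_J^T)^{-1}L_JVL_J^T\}\le|J|.$$

*Proof.* Let $S$ range over the components of the forest, including isolated vertices, and put $\omega_S=\sum_{k\in S}1/v_k$. Write $A=L_J^T(L_JV^*L_J^T)^{-1}L_J$.

The matrix $(V^*)^{1/2}A(V^*)^{1/2}$ is an orthogonal projection. Its kernel is spanned by the vectors $(V^*)^{-1/2}1_S$, which are mutually orthogonal and have squared lengths $\omega_S$. Therefore
$$A=(V^*)^{-1}-\sum_S\frac{(V^*)^{-1}1_S1_S^T(V^*)^{-1}}{\omega_S}=\sum_S\frac1{\omega_S}\sum_{\substack{j<k\\j,k\in S}}\frac{(e_j-e_k)(e_j-e_k)^T}{v_jv_k},$$
where the second equality follows by comparing entries.

All coefficients in the last sum are positive, so (1) gives
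$$\mathrm{tr}(AV)\le\sum_S\frac1{\omega_S}\sum_{\substack{j<k\\j,k\in S}}\Big(\frac1{v_j}+\frac1{v_k}\Big)=\sum_S(|S|-1)=|J|.\qquad∎$$

### A.2 Proof of Theorem 2

Fix $V\in\mathcal V$, and put $V_s=(1-s)V+sV^*$ and $m_J(s)=\det(L_JV_sL_J^T)$. If the rows of $L_J$ are dependent, then $m_J\equiv0$. Otherwise, let $\gamma_1,\dots,\gamma_{|J|}\ge0$ be the eigenvalues of $(L_JV^*L_J^T)^{-1}L_JVL_J^T$. Then
$$m_J(s)=m_J(1)\prod_i\{s+(1-s)\gamma_i\}.\tag{7}$$

**(a) implies (b).** We may assume that $m_J(0)>0$. Take $c_a=\varepsilon$ for $a\in J$ and $c_a=\infty$ otherwise. Divide both probabilities by $(2\varepsilon)^{|J|}$ and let $\varepsilon\to0$. This compares two Gaussian densities at zero and gives $m_J(0)\le m_J(1)$.

**(b) implies (c).** By convexity, $V_s\in\mathcal V$. Hence $m_J$ is maximized on $[0,1]$ at $s=1$, so $m_J'(1)\ge0$. By (7), $\sum_i(1-\gamma_i)\ge0$.

**(c) implies (a).** For $0<s\le1$, (7) gives
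$$\frac d{ds}\log m_J(s)=\sum_i\frac{1-\gamma_i}{s+(1-s)\gamma_i}\ge\sum_i(1-\gamma_i)\ge0.$$
The first inequality holds term by term, since the denominator is at most one when $\gamma_i\le1$ and at least one when $\gamma_i\ge1$. Thus every principal minor of $LV_sL^T$ is nondecreasing, and Lemma A.1 applies. ∎

### A.3 Proof of Theorem 1

**Part (i).** Suppose first that all $v_k>0$. The covariance matrices satisfying (1) form a convex set containing $V^*=\mathrm{diag}(v_k)$. A family of vectors $e_j-e_k$ is linearly independent exactly when its edges form a forest. Lemma A.2 therefore verifies condition (c) of Theorem 2, and condition (a) is (2).

If some $v_k$ are zero, apply this result with variances $v_k+\varepsilon$ and thresholds $c_{jk}+\varepsilon'$. As $\varepsilon\to0$, the portmanteau theorem gives
$$P(|W_j-W_k|\le c_{jk}+\varepsilon'\text{ for all }j<k)\ge P(|Z_j-Z_k|\le c_{jk}\text{ for all }j<k).$$
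Now let $\varepsilon'\downarrow0$.

**Part (ii).** The case $K=1$ is immediate, so let $K\ge2$. Put $d_{jk}=\mathrm{Var}(Z_j-Z_k)$. By nondegeneracy, every sufficiently small perturbation of these numbers gives the pairwise variances of some centered Gaussian vector $W$.

Choose two distinct pairs, keep their variances fixed, and slightly decrease some other $d_{jk}$. Apply (2) with small thresholds on the two chosen pairs and infinite thresholds elsewhere. As in Section A.2, the determinant of their covariance matrix cannot increase. Hence the absolute value of their covariance cannot decrease.

For distinct $i,j,k,l$,
$$2\,\mathrm{Cov}(Z_i-Z_j,Z_k-Z_l)=d_{il}+d_{jk}-d_{ik}-d_{jl}.$$
The allowed perturbations move this covariance in either direction, so it must be zero. For distinct $i,j,k$,
$$2\,\mathrm{Cov}(Z_i-Z_j,Z_i-Z_k)=d_{ij}+d_{ik}-d_{jk}.$$
Decreasing $d_{jk}$ increases this covariance, so it must be nonnegative.

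Define $v_i=\mathrm{Cov}(Z_i-Z_j,Z_i-Z_k)\ge0$ for distinct $i,j,k$. Because differences over disjoint pairs are uncorrelated, $v_i$ does not depend on the choice of $j$ and $k$. Finally,
$$v_i+v_j=\mathrm{Cov}\{Z_i-Z_j,\,(Z_i-Z_k)-(Z_j-Z_k)\}=d_{ij}.\qquad∎$$

### A.4 Proof of Corollary 1

In part (i), nonnegative covariances imply (1).

For part (ii), Hayter (1984) proved the stated inequality for independent centered normal variables with positive variances $v_k$. Combine this with (2).

For part (iii), condition on $S$, and let $\lambda_1,\dots,\lambda_p\ge0$ be the eigenvalues of $\Gamma^{1/2}S^{-1}\Gamma^{1/2}$. The quadratic forms in the $W_j-W_k$ have the same joint distribution as the sums $\sum_a\lambda_a(\xi_{ja}-\xi_{ka})^2$, where the columns $\xi_{\cdot a}$ are independent $N(0,V)$ vectors.

Given all but one column, the event of interest is either empty or has the form in (2). Replacing that column by an independent $N(0,\mathrm{diag}(v_k))$ vector therefore cannot increase the probability. Replace the columns one at a time, and then average over $S$. ∎

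### A.5 Proof of Theorem 3

We interpolate between the two covariances and use the central symmetry of certain sections, as Jogdeo (1970) did for rectangles. Here the symmetry comes from exchanging the two levels being compared.

**Step 1: Interpolation.** Rescale so that $v=1$. For $M>0$ and $x=(x_0,\dots,x_K)$, put
$$g(u)=\exp\{-M(u-c^2)_+^3\},\qquad \Phi(x)=\prod_{j<k}g(\|x_j-x_k\|^2).$$
Each factor is log-concave in $x$ and has bounded continuous derivatives up to order two. As $M\to\infty$, $\Phi$ converges boundedly to the indicator of the event in the theorem. It therefore suffices to prove $E\Phi(W)\ge E\Phi(Z)$.

Let $V$ be the covariance of the stacked vector $W$. For $0<s<1$, let $\Sigma=(1-s)V+s\mathbb I$ and $X\sim N(0,\Sigma)$. Gaussian differentiation and integration by parts give
$$2(1-s)\frac d{ds}E\Phi(X)=E\,\mathrm{tr}\{(\mathbb I-\Sigma)\nabla^2\Phi(X)\}=E\{\nabla\Phi(X)^T(\Sigma^{-1}-\mathbb I)X\}.\tag{8}$$

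Fix a pair $j<k$. Write $Dx=x_j-x_k$, and let $\Phi_{jk}$ be the product defining $\Phi$ with this pair omitted. The contribution of this pair to $\nabla\Phi(x)$ is
$$2g'(\|Dx\|^2)\,\Phi_{jk}(x)\,D^TDx.$$
Since $g'\le0$, (8) is nonpositive provided that, for every pair and every $z\in\mathbb R^p$,
$$E\{\Phi_{jk}(X)\,(z^TD\Sigma^{-1}X-\|z\|^2)\mid DX=z\}\ge0.\tag{9}$$

**Step 2: The conditional mean.** Put $\Gamma=D\Sigma D^T$. We have $DD^T=2\mathbb I_p$, so the hypothesis gives $0\prec\Gamma\preceq2\mathbb I_p$.

Given $DX=z$, write $X=m+\xi$, where $m=\Sigma D^T\Gamma^{-1}z$. The vector $\xi$ lies in $\ker D$ and has density proportional to $\exp(-y^T\Sigma^{-1}y/2)$ on that subspace. Moreover,
$$m^T\Sigma^{-1}\xi=0,\qquad z^TD\Sigma^{-1}m=2z^T\Gamma^{-1}z\ge\|z\|^2.$$
Put $o=D^Tz/2$ and $u=o-m$. Then $u\in\ker D$ and $z^TD\Sigma^{-1}\xi=2u^T\Sigma^{-1}\xi$. Since $\Phi_{jk}\ge0$, (9) follows from
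$$E\{\Phi_{jk}(m+\xi)\,u^T\Sigma^{-1}\xi\}\ge0.\tag{10}$$

**Step 3: Symmetry.** If $Dx=z$, the reflected point $x'=2o-x$ satisfies
$$x_j'=-x_k,\qquad x_k'=-x_j,\qquad x_l'=-x_l\quad(l\ne j,k).$$
The function $\Phi_{jk}$ is even and is unchanged when $j$ and $k$ are exchanged. Hence $\Phi_{jk}(o+y)=\Phi_{jk}(o-y)$ for all $y\in\ker D$.

Let $\chi(r)=E\Phi_{jk}(m+ru+\xi)$. This function is log-concave by Prékopa's theorem. It is symmetric about $r=1$, because $m+u=o$ and $\xi$ has a symmetric distribution. It is therefore nondecreasing on $(-\infty,1]$.

Differentiating the translated density of $\xi$ shows that $\chi'(0)$ is the left side of (10). This proves (10). Thus $E\Phi(X)$ is nonincreasing for $s\in(0,1)$, and continuity at the endpoints gives $E\Phi(W)\ge E\Phi(Z)$. ∎

## B Technical Details for Section 4

### B.1 Lemmas

If a seminorm is not identically zero on the support of a finite-dimensional centered Gaussian vector, its distribution function is continuous and strictly increasing on $[0,\infty)$. In particular, this holds for $G$.

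**Lemma B.1.** Under Assumptions 1 and 2, for all $x>0$ and $\varepsilon>0$,
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P(v)}P\{\sqrt n\,\rho(\hat\theta-\theta)<x\}\ge G(x),\qquad \lim_{n\to\infty}\sup_{P\in\mathcal P(v)}P(\hat x_\eta>x_\eta+\varepsilon)=0.$$

*Proof.* The weights are bounded, so $\|\theta\|$ and $E\|\psi\|^4$ are bounded uniformly over $\mathcal P(v)$. Also, $E\psi=0$ and $E\hat M_k=\mathbb I_p$. By Chebyshev's inequality, $\hat M_k\to\mathbb I_p$ in probability, uniformly over the class. When $\hat M_k$ is invertible,
$$\hat\theta_k-\theta_k=\hat M_k^{-1}\mathbb P_n\psi_k.$$

Take any sequence $P_n\in\mathcal P(v)$. Every subsequence has a further subsequence along which $\mathrm{Var}_{P_n}(\psi)$ converges to some $V$, and this limit satisfies the bounds in (3). Along it, Lyapunov's central limit theorem shows that $\sqrt n(\hat\theta-\theta)$ converges in distribution to $W\sim N(0,V)$.

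Theorem 1 or Theorem 3 gives $P\{\rho(W)\le x'\}\ge G(x')$ for all $x'>0$. By continuity of $G$, $P\{\rho(W)<x\}\ge G(x)$. The portmanteau theorem now proves the first claim.

The same moment bounds show that $\mathbb P_n\psi\psi^T-\mathrm{Var}(\psi)$ and $\mathbb P_n\|\hat\psi-\psi\|^2$ tend to zero in probability uniformly. Hence so does $\hat V-\mathrm{Var}(\psi)$. With probability tending uniformly to one, $\hat V$ therefore satisfies the bounds in (3) with each $v_k$ multiplied by $(1+\varepsilon/x_\eta)^2$. On that event, Theorem 1 or Theorem 3 applied to $N(0,\hat V)$ gives $\hat x_\eta\le x_\eta+\varepsilon$. ∎

### B.2 Proof of Theorem 4

**Step 1: Precision and the upper bound.** For $\hat D_{jk}=\hat\beta_j-\hat\beta_k$, the event in (5) is $\{\rho(\hat\theta-\theta)\le\delta\}$. Lemma B.1 with $x=x_\eta$ proves (i).

For any $x>x_\eta$, we have $G(x)>1-\eta$. Thus $n=\lceil x^2/\delta^2\rceil$ satisfies (5) for all small $\delta$. It follows that $\limsup_{\delta\to0}\delta^2n^*(\delta)\le x_\eta^2$.

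**Step 2: A Gaussian submodel.** Let each $I_t$ be Bernoulli with mean $\tau(t)$, independently of the past, and let any other context variables be constant. Set $Y_t=0$ when $I_t=0$. When $I_t=1$, let
$$Y_t\mid H_t,A_t=k\ \sim\ N\{f_t^T\theta_k,\ Nv_k\,p_t(k\mid H_t)\}.$$
The parameter $\theta_k$ agrees with its definition in Section 2.2.

Each $\psi_k$ is a sum of martingale differences, and $w_{tj}w_{tk}=0$ for $j\ne k$. Hence the $\psi_k$ are uncorrelated, with
$$\mathrm{Var}(\psi_k)=N^{-2}\sum_t\tau(t)Nv_kf_tf_t^T=v_k\mathbb I_p.$$
By the choice of $\kappa$, this distribution belongs to $\mathcal P(v)$ whenever $\max_k\|\theta_k\|\le1$.

**Step 3: The lower bound.** Fix $0<x<x'<x_\eta$, and take $n=\lfloor x^2/\delta^2\rfloor$. Give the $\theta_k$ independent $N(0,\delta\mathbb I_p)$ priors. The assignment and availability factors in the likelihood do not involve $\theta$. The posterior therefore has independent Gaussian blocks with precision matrices
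$$\delta^{-1}\mathbb I_p+n\hat M_k/v_k.$$

The convergence $\hat M_k\to\mathbb I_p$ in probability is uniform over all $\theta$, because the weights are bounded. Hence, with probability tending to one, the $k$th precision matrix is at most $x'^2\mathbb I_p/(\delta^2v_k)$ for every $k$.

On this event, the posterior distribution is that of $(\delta/x')Z$ plus an independent Gaussian vector. Condition on the latter, and apply Anderson's inequality to the vector of pairwise differences of $Z$. Whatever the values of the $\hat D_{jk}$, the posterior probability of the event in (5) is at most $G(x')$. The prior-averaged coverage of any estimator is therefore at most $G(x')+o(1)$.

The prior probability that $\max_k\|\theta_k\|\le1$ tends to one. An estimator satisfying (5) would thus have averaged coverage at least $1-\eta-o(1)$. Since $G(x')<1-\eta$, no such estimator exists for small $\delta$. No smaller sample size can work either, because observations can be discarded. Letting $x\uparrow x_\eta$ and using Step 1 proves (ii).

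**Step 4: Power.** Let $n=n_{\rm pow}$ and $0<\varepsilon<x_b$. Consider the event
$$\hat x_\eta\le x_\eta+\varepsilon,\qquad \sqrt n\,\rho(\hat\theta-\theta)<x_b-\varepsilon.$$
On this event, every compared pair with $\|\beta_j-\beta_k\|\ge\delta c_{jk}$ satisfies
$$\sqrt n\,\|\hat\beta_j-\hat\beta_k\|/c_{jk}>\sqrt n\,\delta-x_b+\varepsilon\ge\hat x_\eta.$$
For $p=1$ the sign is also correct, because the estimation error is smaller than $\delta c_{jk}$. By Lemma B.1, the worst-case probability of the event has limit inferior at least $G(x_b-\varepsilon)$. Letting $\varepsilon\to0$ proves (iii).

**Step 5: Familywise error.** Under the fixed distribution in (iv), $\hat V\to V=\mathrm{Var}(\psi)$ in probability. Also, $\sqrt n(\hat\theta-\theta)$ converges in distribution to $W\sim N(0,V)$. The distribution function of $\rho(W)$ is continuous and strictly increasing, so $\hat x_\eta$ converges in probability to its $(1-\eta)$-quantile. Thus
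$$P\{\sqrt n\,\rho(\hat\theta-\theta)\le\hat x_\eta\}\to1-\eta.$$
On this event, (4) makes no false declaration. ∎

### B.3 Proof of Proposition 1

Put
$$R_t=N^{-1}\{w_{tj}(Y_t-\theta_j)-w_{tk}(Y_t-\theta_k)\}.$$
Then $\sum_tE(R_t\mid H_t,U)=B_{jk}$. Hence $\psi_j-\psi_k=M+B_{jk}$, where
$$M=\sum_t\{R_t-E(R_t\mid H_t,U)\}.$$
The summands of $M$ are martingale differences, and $w_{tj}w_{tk}=0$. Therefore
$$E(M^2)\le\sum_tE(R_t^2)\le s_j+s_k.$$

For every $a>0$,
$$\mathrm{Var}(M+B_{jk})\le(1+a)\mathrm{Var}(M)+(1+1/a)\mathrm{Var}(B_{jk}),$$
which gives the first claim. If $B_{jk}$ is a function of $U$, then $E(M\mid U)=0$ implies that $M$ and $B_{jk}$ are uncorrelated. The variance is then at most $s_j+s_k+h^2$. ∎
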